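\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\ared}{\operatorname{ared}}
\biboptions{numbers,sort&compress}

\begin{document}

\begin{frontmatter}

\title{Sharp exponential complexity of an alternating direction trust region method with bounded conic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case complexity of the alternating direction conic trust region method of Zhu, Ni and Dang (arXiv:1812.01935), run with its own horizon vectors and damped BFGS matrices. Suppose that the objective is bounded below and has a Lipschitz gradient, and that the gradients, horizon vectors and matrices stay bounded. We prove that a gradient of norm less than $\varepsilon$ is found within $\exp(O(\varepsilon^{-2}))$ iterations, although the steps need not achieve a fixed fraction of the Cauchy decrease. This order cannot be improved. For every choice of the algorithmic parameters, with zero initial horizon vector, we construct functions of two variables that satisfy the assumptions with constants independent of $\varepsilon$ and require $\exp(\Omega(\varepsilon^{-2}))$ iterations. A further example, which is smooth and has bounded level sets, shows that under the same assumptions the whole sequence of gradients need not tend to zero.
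\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the problem
\begin{equation}
\min_{x\in R^n} f(x),
\end{equation}
where $f$ is smooth and possibly nonconvex. We ask how many iterations a trust region method needs to find a point $x_k$ at which $g_k=\nabla f(x_k)$ has Euclidean norm less than $\varepsilon$.

Classical trust region methods decrease a quadratic model $g^Ts+\frac12s^TBs$ over a ball $\|s\|\le\Delta$. For positive definite $B$, a cheap way to do so is Powell's dogleg method.

\medskip
\noindent\textbf{Algorithm 1.1.} Given $g$, $B$ and $\Delta$.

Step 1. If $s^N=-B^{-1}g$ satisfies $\|s^N\|\le\Delta$, return $s^N$.

Step 2. If $s^c=-(g^Tg/g^TBg)g$ satisfies $\|s^c\|\ge\Delta$, return $-\Delta g/\|g\|$.

Step 3. Return the point of norm $\Delta$ on the segment from $s^c$ to $s^N$.
\medskip

The dogleg step is $-\Delta g/\|g\|$ whenever $\Delta<\|g\|/\|B\|$. It always satisfies
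\begin{equation}\label{dog}
-g^Ts-\tfrac12s^TBs\ge\tfrac12\|g\|\min\{\Delta,\|g\|/\|B\|\},\qquad
-g^Ts-\tfrac12s^TBs\ge\tfrac12s^TBs .
\end{equation}
The first inequality is the Cauchy decrease \cite[Chapter 4]{NW}. The second holds because the convex function $s^TBs+g^Ts$ vanishes at $0$, $s^c$ and $s^N$.

Davidon \cite{Davidon} replaced the quadratic model by a conic one, and Di and Sun \cite{DiSun} combined it with a trust region. In the form due to Ni \cite{Ni}, the subproblem is
\begin{equation}\label{sub}
\min\ \phi(s)=\frac{g^Ts}{1-a^Ts}+\frac{s^TBs}{2(1-a^Ts)^2}
\qquad\text{s.t.}\quad \|s\|\le\Delta,\quad |1-a^Ts|\ge\varepsilon_0,
\end{equation}
where $a$ is the horizon vector and $0<\varepsilon_0<1$. Zhu, Ni and Dang \cite{ZND} solve \eqref{sub} approximately by searching along $a$ and then orthogonally to $a$. Their method, ADCTR, takes $a_k$ parallel to $g_{k-1}$ and updates $B_k$ by the damped BFGS formula of Powell \cite{Powell78}. A journal version appeared as \cite{ZNJD}. All our statements refer to the algorithm as printed in \cite{ZND}.

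Theorem 3.2 of \cite{ZND} asserts finite termination, and also $\|g_k\|\to0$, when the level set and the sequences $a_k$, $g_k$, $B_k$ are bounded. Its proof treats the factor in a Cauchy-type estimate as a constant. By (2.52) and (2.66) of \cite{ZND}, however, that factor is at most $(a_k^Tg_k)^2/(\|a_k\|\|g_k\|)^2$, and no step of the algorithm keeps this number away from zero. So the argument does not establish convergence, and it gives no iteration bound.

With a uniform Cauchy decrease and bounded matrices, trust region methods need $O(\varepsilon^{-2})$ iterations \cite{GST}; see \cite{RB,JMJT} for recent results on the role of the radius update. Worse orders are known when the matrices are unbounded. Powell \cite{Powell84} proved convergence for $\|B_k\|=O(k)$, and Leconte and Orban \cite{LO} obtained sharp polynomial bounds for slower growth. The closest result to ours is that of Diouane, Habiboullah and Orban \cite{DHO}, who obtained the sharp order $\exp(c\varepsilon^{-2})$ for linear growth. We are not aware of any earlier complexity bound for ADCTR.

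We show that ADCTR has this exponential order even with bounded matrices. The results are as follows.
\begin{itemize}
\item If $f$ is bounded below, $\nabla f$ is Lipschitz, and $a_k,g_k,B_k$ are bounded, then ADCTR terminates within $\exp(C\varepsilon^{-2})$ iterations in any dimension (Theorem \ref{upper}). In place of the Cauchy decrease, the proof uses the fact that a succession of poor long steps forces $B_k$ to grow.
\item For $n=2$, $a_0=0$ and any values of the other parameters, $\exp(c\varepsilon^{-2})$ iterations can be necessary under these assumptions, with sufficiently large constants that do not depend on $\varepsilon$. Moreover, for each $\tau>1$ there is a single $C^2$ function, with bounded level sets and bounded models, on which $\|g_k\|$ stays above a multiple of $(\log k)^{-\tau}$ (Theorem \ref{lower}).
\item In the same setting there is a $C^\infty$ function with bounded level sets and bounded models for which $\limsup\|g_k\|=1$ (Theorem \ref{nolim}). Thus the assertion $\|g_k\|\to0$ in \cite{ZND} is false.
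\end{itemize}

As in Cartis, Gould and Toint \cite{CGT}, our examples prescribe the data first and interpolate afterwards. Examples whose iterates approach a closed polygon go back to Powell \cite{Powell73}. Yuan \cite{Yuan} showed that the gradients need not tend to zero in a trust region method that accepts every decrease. In our last example, by contrast, every actual reduction is at least the predicted one.

Section 2 estimates the reduction given by the alternating direction step. Section 3 proves the upper bound, Section 4 constructs the examples, and Section 5 concludes.

\section{The alternating direction search method}

Let $g\ne0$, let $B$ be positive definite, and write $\pred(s)=-\phi(s)$. The following is Algorithm 2.1 of \cite{ZND}, where the minimizer in Step 2 is given in closed form.

\medskip
\noindent\textbf{Algorithm 2.1.} Given $\varepsilon_0$, $a$, $g$, $B$ and $\Delta$.

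Step 1. If $a^Tg=0$, replace $a$ by $0$ in the model and return the step of Algorithm 1.1.

Step 2. Put $\hat a=a/\|a\|$. Let $t$ minimize $\phi(t\hat a)$ subject to the constraints in \eqref{sub}, and put $\omega=1-t\|a\|$ and $w=t/\omega$. If $|t|=\Delta$, return $s=t\hat a$.

Step 3. Let the columns of $Q$ be an orthonormal basis of $a^\perp$. Apply Algorithm 1.1 to
\[
\tilde g=Q^T(g+wB\hat a)/\omega,\qquad \tilde B=Q^TBQ/\omega^2,\qquad \tilde\Delta=\sqrt{\Delta^2-t^2}
\]
to obtain $u$, and return $s=t\hat a+Qu$.
\medskip

The quality of the step depends on the slope
\[
\gamma=|g^T\hat a|\quad\text{if }a^Tg\ne0,\qquad \gamma=\|g\|\quad\text{if }a^Tg=0 .
\]
This number is positive, but it can be much smaller than $\|g\|$. Part (3) of the next theorem describes the steps that fall short of the Cauchy decrease.

\begin{theorem}\label{step}
Let $M\ge1$, $\|a\|\le M$, $\|B\|\le M$, $0<\Delta\le\bar\Delta$ and $\|g\|\ge\varepsilon>0$. Let $s$ be returned by Algorithm 2.1, and put $P=\pred(s)$. There are constants $c_1,c_2\in(0,1)$ and $C_1$, depending only on $M$, $\bar\Delta$ and $\varepsilon_0$, with the following properties.

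(1) $P\ge c_1\gamma\min\{\gamma,\Delta\}$. If $\Delta\le c_1\min\{\gamma,1\}$, then $\|s\|=\Delta$.

(2) $s^TBs+|g^Ts|\le C_1P$.

(3) If $P\le c_2\varepsilon\min\{\varepsilon,\Delta\}$, then $a^Tg\ne0$, $|\hat a^Ts|\ge\frac78\Delta$ and $\gamma\ge c_1\lambda_{\min}(B)\Delta$.
\end{theorem}

\begin{proof}
If $a^Tg=0$, then (1) and (2) follow from the properties of Algorithm 1.1, and (3) is vacuous for $c_2<c_1$. So let $a^Tg\ne0$. Put $\Omega=1+M\bar\Delta$ and $b=\hat a^TB\hat a$, and note that $\varepsilon_0\le|\omega|\le\Omega$. We have $P=P_1+P_2$, where $P_1=-\phi(t\hat a)$ and $P_2\ge0$ is the reduction of the quadratic model in Step 3. If that step is not reached, we set $u=0$ and $P_2=0$.

(1) With $w'=t'/(1-t'\|a\|)$ we have $\phi(t'\hat a)=(g^T\hat a)w'+\frac12bw'^2$. Put $W=(1-\varepsilon_0)\Delta/\Omega$. If $|w'|\le W$, then
\[
1/\Omega\le1+w'\|a\|\le2-\varepsilon_0\le1/\varepsilon_0,
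\]
so the corresponding value $t'=w'/(1+w'\|a\|)$ is feasible. Hence $P_1\ge\frac12\gamma\min\{W,\gamma/M\}$.

Suppose that $M\Delta<\min\{1-\varepsilon_0,\varepsilon_0\gamma\}$. Then every $t'\in[-\Delta,\Delta]$ is feasible, $w'$ increases strictly with $t'$, and $b|w'|<\gamma$. So $\phi(t'\hat a)$ is strictly monotone and $|t|=\Delta$.

(2) Since $P_1>0$, we have $P_1=\gamma|w|-\frac12bw^2$ and
\begin{equation}\label{bw}
b|w|\le2\gamma .
\end{equation}
Let $\kappa=\varepsilon_0(1-\varepsilon_0)/\Omega\le\frac14$. Then $|\kappa w|\le W$, and comparison with $w'=\kappa w$ gives
\begin{equation}\label{P1}
P_1\ge(\kappa-\kappa^2)\gamma|w|\ge\tfrac14\kappa bw^2 .
\end{equation}
By \eqref{dog} and \eqref{P1},
\[
s^TBs/\omega^2\le2bw^2+2u^T\tilde Bu\le8P_1/\kappa+4P_2 .
\]
Together with $|g^Ts|/|\omega|=P+s^TBs/(2\omega^2)$, this proves (2).

(3) If $c_2<c_1/4$, then (1) forces $\gamma<\varepsilon/2$, and so $\|Q^Tg\|\ge\frac34\varepsilon$. For small $c_2$, \eqref{P1} gives $\|wB\hat a\|^2\le Mbw^2\le\varepsilon^2/16$. Suppose that $|t|<\frac78\Delta$. Then
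\[
\|\tilde g\|\ge\varepsilon/(2\Omega),\qquad \|\tilde B\|\le M/\varepsilon_0^2,\qquad \tilde\Delta\ge\Delta/3 .
\]
By \eqref{dog}, $P_2>c_2\varepsilon\min\{\varepsilon,\Delta\}$ if $c_2$ is small enough, a contradiction. Hence $|\hat a^Ts|=|t|\ge\frac78\Delta$, and \eqref{bw} gives $\gamma\ge7\lambda_{\min}(B)\Delta/(16\Omega)$.
\end{proof}

\section{The algorithm and its complexity}

For an accepted step $s_k=x_{k+1}-x_k$, write $f_k=f(x_k)$ and
\[
D_k=f_k-f_{k+1},\quad p_k=-g_k^Ts_k,\quad q_k=-g_{k+1}^Ts_k,\quad y_k=g_{k+1}-g_k,\quad b_k=s_k^TB_ks_k .
\]
Here $p_k\ne0$, because $\pred(s_k)>0$. The horizon vector of \cite{ZND} is
\begin{equation}\label{aup}
a_{k+1}=\frac{\beta_{k+1}-1}{p_k}\,g_k,\qquad
\beta_{k+1}=\begin{cases}\bigl(D_k+\sqrt{D_k^2-p_kq_k}\,\bigr)/p_k,&D_k^2>p_kq_k,\\ 1,&\text{otherwise.}\end{cases}
\end{equation}
The matrix is updated by
\begin{equation}\label{Bup}
B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{b_k}+\frac{z_kz_k^T}{z_k^Ts_k},\qquad z_k=\theta_ky_k+(1-\theta_k)B_ks_k,
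\end{equation}
where $\theta_k=1$ if $y_k^Ts_k\ge b_k/5$, and $\theta_k=0.8b_k/(b_k-y_k^Ts_k)$ otherwise. Thus
\begin{equation}\label{sec}
B_{k+1}s_k=z_k,\qquad z_k^Ts_k=\max\{y_k^Ts_k,\,b_k/5\}>0,
\end{equation}
and positive definiteness is preserved.

\medskip
\noindent\textbf{Algorithm 3.1 (ADCTR \cite{ZND}).}

Step 0. Fix $\varepsilon,\varepsilon_0\in(0,1)$, $0<\eta_1<\eta_2<1$, $0<\delta_1<1<\delta_2$ and $0<\Delta_0\le\bar\Delta$. Take $x_0$, $a_0$ and a positive definite $B_0$. Put $k=0$.

Step 1. If $\|g_k\|<\varepsilon$, stop. Otherwise put $\Delta=\Delta_k$.

Step 2. Obtain $s$ from Algorithm 2.1 with data $a_k,g_k,B_k,\Delta$, and put $\ared(s)=f_k-f(x_k+s)$. If $\ared(s)\le\eta_1\pred(s)$, replace $\Delta$ by $\delta_1\Delta$ and repeat Step 2.

Step 3. Put $x_{k+1}=x_k+s$ and $R_k=\Delta$. If $\ared(s)\ge\eta_2\pred(s)$ and $\|s\|=R_k$, put $\Delta_{k+1}=\min\{\delta_2R_k,\bar\Delta\}$. Otherwise put $\Delta_{k+1}=R_k$.

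Step 4. Apply \eqref{aup} and \eqref{Bup}, increase $k$ by one, and return to Step 1.
\medskip

Thus $\Delta_k$ is the first radius tried at $x_k$, and $R_k$ is the accepted one. Let $N\le\infty$ be the index at which the algorithm stops.

\medskip
\noindent\textbf{Assumption 3.1.} There is $M\ge1$ such that $f(x_0)-\inf f\le M$, the gradient is $M$-Lipschitz on the closed ball of radius $\bar\Delta$ about each iterate, and $\|a_k\|,\|g_k\|,\|B_k\|\le M$ for all $k$.
\medskip

For $f\in C^2(R^n)$, this follows from Assumption 3.1 of \cite{ZND}. In this section, constants denoted by $c$ or $C$, with or without subscripts, are positive. They depend only on $M$, $\lambda_{\min}(B_0)$ and the scalar parameters other than $\varepsilon$. Constants without subscripts may change from line to line.

The first lemma adapts the product form of the BFGS update \cite{BGG} to the damped case. It does not need Assumption 3.1.

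\begin{lemma}\label{prod}
Suppose that $y_k^Ts_k<b_k/5$, and put
\[
K_k=\frac{\theta_k}{(1-\theta_k)b_k}=\frac4{b_k-5y_k^Ts_k},\qquad T_k=I+K_ks_ky_k^T .
\]
Then $B_{k+1}\preceq5T_k^TB_kT_k$. If $\theta_k\le\frac12$, then $B_{k+1}\succeq T_k^TB_kT_k$. If $y_k=0$, then $B_{k+1}\preceq B_k$.
\end{lemma}

\begin{proof}
Drop the index $k$ and let $E=B-Bss^TB/b\succeq0$. Since $Es=0$ and $T^TBs=z/(1-\theta)$,
\[
T^TBT=E+\frac{zz^T}{(1-\theta)^2b},\qquad B_{k+1}=E+\frac{5zz^T}{b}.
\]
The first two claims follow. If $y=0$, then $z=Bs/5$, which gives the third.
\end{proof}

For the rest of this section, Assumption 3.1 holds and only iterations with index less than $N$ are considered. Put $\lambda_k=\min\{1,\lambda_{\min}(B_0),\dots,\lambda_{\min}(B_k)\}$.

The determinant formula $\det B_{k+1}=(z_k^Ts_k/b_k)\det B_k$ shows that $A=B_0^{-1/2}B_kB_0^{-1/2}$ has determinant at least $5^{-k}$. Since $B_k\preceq B_0+\sum_{j<k}z_jz_j^T/z_j^Ts_j$, at most $k$ eigenvalues of $A$ exceed $1$, and none exceeds $M/\lambda_{\min}(B_0)$. Hence $\lambda_{\min}(A)\ge(\lambda_{\min}(B_0)/(5M))^k$, and
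\begin{equation}\label{lam}
\log(2/\lambda_k)\le C(k+1).
\end{equation}

Every trial step satisfies
\begin{equation}\label{err}
|\ared(s)-\pred(s)|\le\Bigl(\frac M2+\frac{M^2}{\varepsilon_0}+\frac M{2\varepsilon_0^2}\Bigr)\Delta^2=:C_2\Delta^2 .
\end{equation}
Let $\gamma_k\le M$ be the slope $\gamma$ at iteration $k$. By \eqref{err} and Theorem \ref{step}(1), there is $c_3\in(0,1)$ such that
\begin{equation}\label{acc}
\Delta\le c_3\gamma_k\quad\Longrightarrow\quad\|s\|=\Delta\ \text{ and }\ \ared(s)\ge\eta_2\pred(s).
\end{equation}
In particular, Step 2 is repeated only finitely often at each iterate. Define
\[
\rho=c_4\varepsilon,\qquad c_4=\min\Bigl\{\frac{c_3}2,\ \frac1{2M},\ \frac{\Delta_0}2,\ \frac{\bar\Delta}{\delta_2},\ \frac{(1-\eta_1)c_2}{C_2}\Bigr\}.
\]

\begin{lemma}\label{rad}
(1) If $R_{k-1}\le\rho$, then $\gamma_k\ge\varepsilon/2$ and one of the following holds:
\[
\text{(a)}\ \ R_k=\Delta_k\le\rho\ \text{ and }\ \Delta_{k+1}=\delta_2R_k;\qquad\quad
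\text{(b)}\ \ \Delta_k>\rho\ \text{ and }\ R_k>\delta_1\rho .
\]

(2) For every $k$ we have $R_k\ge c_5\lambda_k\rho$, where $c_5=c_1c_3\delta_1^2$.
\end{lemma}

\begin{proof}
(1) If $a_k^Tg_k=0$, then $\gamma_k\ge\varepsilon$. Otherwise $a_k$ is a nonzero multiple of $g_{k-1}$, so $\gamma_k\ge\|g_{k-1}\|-M\rho\ge\varepsilon/2$. Thus \eqref{acc} applies to every trial radius $\Delta\le\rho$, which gives (a) or (b).

(2) We use induction on $k$. If $\Delta_k\le\rho$, then $k\ge1$ and $R_{k-1}\le\Delta_k\le\rho$, so $R_k\ge R_{k-1}$ by (1). If $R_k>\delta_1\rho$, there is nothing to prove.

In the remaining case some radius $\Delta\in(\delta_1\rho,\rho]$ was rejected. For that trial, \eqref{err} gives
\[
\pred(s)\le C_2\Delta^2/(1-\eta_1)\le c_2\varepsilon\Delta .
\]
Since $\Delta\le\varepsilon$, Theorem \ref{step}(3) yields $\gamma_k\ge c_1\lambda_k\delta_1\rho$. The radius $R_k/\delta_1$ was also rejected, so $R_k>\delta_1c_3\gamma_k$ by \eqref{acc}.
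\end{proof}

The next lemma limits the number of consecutive long steps that reduce $f$ very little. It uses both \eqref{aup} and \eqref{Bup}.

\begin{lemma}\label{cone}
The following holds for every sufficiently small constant $\sigma>0$. If $k\ge1$, $m\ge0$ and
\[
R_j>\rho,\qquad D_j<\sigma\varepsilon^2\qquad(k\le j\le k+m),
\]
then $4^m\le M/\lambda_k$.
\end{lemma}

\begin{proof}
We may assume $m\ge1$. The constants $C$ below do not depend on $\sigma$. We have $\pred(s_j)<\sigma\varepsilon^2/\eta_1$. For small $\sigma$, parts (2) and (3) of Theorem \ref{step} therefore give
\begin{equation}\label{bad}
a_j\ne0,\qquad|g_{j-1}^Ts_j|\ge\tfrac78\|g_{j-1}\|R_j,\qquad b_j+|p_j|\le C\sigma\varepsilon^2\qquad(k\le j\le k+m).
\end{equation}

Let $k\le j<k+m$. Since $a_{j+1}\ne0$, the number $\beta_{j+1}$ is a root of $p_j\beta^2-2D_j\beta+q_j=0$. Also $|\beta_{j+1}|=|1-a_{j+1}^Ts_j|\le1+M\bar\Delta$. Hence $|q_j|\le C\sigma\varepsilon^2$, and so
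\begin{equation}\label{ys}
|y_j^Ts_j|\le C\sigma\varepsilon^2 .
\end{equation}
On the other hand, $\|g_j\|R_{j+1}\ge c_4\varepsilon^2$. For small $\sigma$, \eqref{bad} thus gives
\begin{equation}\label{ys1}
|y_j^Ts_{j+1}|\ge|g_j^Ts_{j+1}|-|p_{j+1}|\ge\tfrac34\|g_j\|R_{j+1}.
\end{equation}
In particular, $\|y_j\|\ge\frac34\varepsilon$.

By \eqref{Bup}, $\|z_j\|^2\le Mz_j^Ts_j$. Also $\|B_js_j\|^2\le Mb_j$. With \eqref{sec}, \eqref{bad} and \eqref{ys} we obtain
\[
\theta_j\|y_j\|\le\|z_j\|+\|B_js_j\|\le C\sqrt\sigma\,\varepsilon .
\]
So $\theta_j\le\frac12$ for small $\sigma$. Lemma \ref{prod} then applies, with $K_j\ge1/(C\sigma\varepsilon^2)$. As $\|s_j\|\ge\frac78c_4\varepsilon$, a further decrease of $\sigma$ ensures that
\begin{equation}\label{Kbig}
B_{j+1}\succeq T_j^TB_jT_j,\qquad K_j\|s_j\|\varepsilon\ge18\qquad(k\le j<k+m).
\end{equation}

We bound the norm of $\Pi=T_k\cdots T_{k+m-1}$ from below by the standard device of an invariant cone. Put
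\[
v_k=s_k,\qquad v_{j+1}=T_j^Tv_j=v_j+K_j(s_j^Tv_j)y_j,\qquad U_j=K_j|s_j^Tv_j|\,\|g_j\| .
\]
By \eqref{Kbig}, $U_k\ge4\|v_k\|$. Suppose that $U_j\ge4\|v_j\|$ for some $j<k+m$. Then \eqref{ys1} gives
\[
|s_{j+1}^Tv_{j+1}|\ge\bigl(\tfrac34U_j-\|v_j\|\bigr)R_{j+1}\ge\tfrac12U_jR_{j+1},
\]
and hence $\|v_{j+1}\|\ge2\|v_j\|$. Moreover,
\[
\|v_{j+1}\|\le U_j\Bigl(\frac14+1+\frac{\|g_{j+1}\|}{\|g_j\|}\Bigr)\le\frac{9U_j\|g_{j+1}\|}{4\varepsilon}.
\]
If $j+1<k+m$, the last two displays and \eqref{Kbig} give $U_{j+1}\ge9U_j\|g_{j+1}\|/\varepsilon\ge4\|v_{j+1}\|$. By induction, $\|\Pi^Tv_k\|=\|v_{k+m}\|\ge2^m\|v_k\|$. Finally, $B_{k+m}\succeq\Pi^TB_k\Pi$ yields $M\ge4^m\lambda_k$.
\end{proof}

\begin{theorem}\label{upper}
Under Assumption 3.1, Algorithm 3.1 stops after
\[
N\le\exp(C\varepsilon^{-2})
\]
iterations. If in addition $B_k\succeq\lambda I$ for all $k$, where $0<\lambda\le1$, then $N\le C\varepsilon^{-2}\log(2/\lambda)$.
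\end{theorem}

\begin{proof}
Fix $\sigma\le\frac12\eta_1c_1\delta_1c_4$ as in Lemma \ref{cone}. Call iteration $j$ productive if $D_j\ge\sigma\varepsilon^2$. There are at most $J=\lfloor M/(\sigma\varepsilon^2)\rfloor$ productive iterations. By Theorem \ref{step}(1), an iteration in case (b) of Lemma \ref{rad}(1) is productive.

Suppose that none of the iterations $k,\dots,l$ is productive, where $1\le k\le l<N$. Let $i$ be the first of them with $R_i\le\rho$, or let $i=l$ if there is none. Lemma \ref{cone} gives
\begin{equation}\label{run1}
i-k\le1+\log_4(M/\lambda_k).
\end{equation}
By induction, every $j$ with $i<j\le l$ is in case (a) of Lemma \ref{rad}(1), so $\rho\ge R_j\ge\delta_2^{j-i-1}R_i$. Lemma \ref{rad}(2) gives
\begin{equation}\label{run2}
l-i\le1+\log_{\delta_2}\bigl(1/(c_5\lambda_i)\bigr).
\end{equation}

With \eqref{lam}, these inequalities give first $i\le Ck$ and then $l\le Ck$. Hence there is an integer constant $C_3\ge2$ such that $[k,C_3k)$ contains a productive iteration whenever $k\ge1$ and $C_3k\le N$. Taking $k=1,C_3,C_3^2,\dots$ shows that $N<C_3^{J+1}$.

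If $B_k\succeq\lambda I$ for all $k$, then \eqref{run1} and \eqref{run2} give $l-k+1\le C\log(2/\lambda)$, and the second bound follows.
\end{proof}

\section{Worst-case examples}

In this section $n=2$, $a_0=0$, and $e_1,e_2$ are the coordinate vectors. The other data of Step 0 are arbitrary and fixed. Constants depend only on $B_0$ and on the scalar parameters other than $\varepsilon$. The sequences are those generated when the stopping test is omitted. A function is called coercive if it tends to $+\infty$ as $\|x\|\to\infty$, so that its level sets are bounded.

The lower bound comes from a feedback between the matrix and the radius. If $\|B_k\|$ is exponentially small in $m$, the step can stay along $a_k$ even when the slope in that direction is exponentially small. Rejections then make the radius exponentially small, and a number of iterations proportional to $m$ is needed to restore it. During these iterations the damping shrinks the matrix further. Each repetition multiplies $m$ by a fixed factor, yet lowers $f$ by only $O(\varepsilon^2)$.

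We first prescribe the values $f_k$ and the vectors $d_k=-g_k$, and interpolate them afterwards. All steps are identified by the following lemma.

\begin{lemma}\label{bdry}
Let $d=-g$ and let $v$ be a unit vector with $d^Tv>\|B\|\Delta$. Suppose that either $a=0$ and $v=d/\|d\|$, or $a=-\|a\|v$ and $0<\|a\|\Delta\le1$. Then Algorithm 2.1 returns $s=\Delta v$, and $0<\pred(s)\le d^Ts$.
\end{lemma}

\begin{proof}
For $a=0$ this is a property of Algorithm 1.1. Otherwise $a^Tg>0$, and every feasible point $t'v$ has $1+t'\|a\|>0$. The number $w'=t'/(1+t'\|a\|)$ increases strictly with $t'$ and is at most $\Delta$. The function $-(d^Tv)w'+\frac12(v^TBv)w'^2$ decreases strictly for $w'\le\Delta$. So the minimizer is the feasible value $t'=\Delta$, and the bounds on $\pred(s)$ follow.
\end{proof}

At the end of such a step we prescribe data of one of three types. The stated values of $a_{k+1}$ follow from \eqref{aup}.
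\begin{itemize}
\item[(A)] $d_{k+1}=d_k$ and $D_k=p_k$. Then $a_{k+1}=0$ and $B_{k+1}\preceq B_k$.
\item[(B)] $q_k>p_k$ and $D_k=p_k$. Then $a_{k+1}=0$.
\item[(C)] $q_k=(1+\nu)p_k$ with $\nu>0$, and $D_k=(p_k+q_k)/2$. Then $\beta_{k+1}=1+\nu$ and $a_{k+1}=-\nu d_k/p_k$.
\end{itemize}
In all three cases $\ared(s_k)\ge\pred(s_k)$ and $y_k^Ts_k\le0$. So the step is accepted, and
\begin{equation}\label{fifth}
\Delta_{k+1}=\min\{\delta_2\|s_k\|,\bar\Delta\},\qquad s_k^TB_{k+1}s_k=b_k/5 .
\end{equation}
For types (B) and (C), Lemma \ref{prod} gives
\begin{equation}\label{loss}
\|B_{k+1}\|\le5\Bigl(1+\frac{\|s_k\|\|y_k\|}{q_k-p_k}\Bigr)^2\|B_k\| .
\end{equation}

All examples begin with the same \emph{initial phase}. Put $G_1=200\|B_0\|\bar\Delta$ and $d_0=\frac14G_1(e_1+e_2)$. Take $m_0$ steps of type (A) along $e_1+e_2$. Then take one step of type (B) in that direction, ending with $d=G_1e_1$, and finally $m_0$ steps of type (A) along $e_1$.

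The middle step has $q=2p$ and $\|s\|\|y\|=\sqrt5\,p$. Thus $\|B_k\|\le53\|B_0\|$ throughout the phase, and Lemma \ref{bdry} applies to every step. We take $m_0$ so large that the radius reaches $\bar\Delta$ before the middle step. By \eqref{fifth}, the quadratic form of the final matrix is at most $C5^{-m_0}$ at both $e_1+e_2$ and $e_1$. So at $k_1=2m_0+1$,
\begin{equation}\label{init}
a_{k_1}=0,\qquad d_{k_1}=G_1e_1,\qquad\Delta_{k_1}=\bar\Delta,\qquad\|B_{k_1}\|\le C5^{-m_0}.
\end{equation}

The next lemma turns the gradient through a right angle while keeping the matrix small. Put $\bar\nu=\min\{1/100,1/(4\delta_2)\}$.

\begin{lemma}\label{corner}
There is a constant $c_6>0$ with the following property. Let $e,e'$ be orthonormal, $0<\nu\le\bar\nu$, $0\le\zeta\le\nu$, $1\le\alpha\le3$ and $\chi=1+\nu$. Suppose that $a_k=0$, $d_k=Ge$ and $\|B_k\|\le c_6\nu^6G$. Prescribe
\[
d_{k+1}=\chi G(e+\alpha e'),\qquad d_{k+2}=\chi^2G(e+\zeta e'),\qquad d_{k+3}=\chi^3G\,\frac{1+\alpha\zeta}{\alpha}\,e' .
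\]
Then $s_k,s_{k+1},s_{k+2}$ are boundary steps along $e$, $e$ and $e+\alpha e'$, where the first two are given type (C) and the third either type (B) or type (C). For $k<i\le k+3$,
\begin{equation}\label{cor1}
\|B_i\|\le C\nu^{-6}\|B_k\|<G/(4\bar\Delta),\qquad\|a_i\|\Delta_i\le4\delta_2\nu\le1 .
\end{equation}
If these steps are followed by steps of type (A), of which $m$ are along $e'$, then the resulting matrix $B'$ satisfies
\begin{equation}\label{cor2}
e'^TB'e'\le C5^{-m}\nu^{-6}\|B_k\|,\qquad\|B'\|\le C\bigl(e^TB_ke+e'^TB'e'\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The three stated directions are those of $d_k$, $d_k$ and $d_{k+1}$. For each of the three steps, direct computation gives
\[
q_i=\chi p_i,\qquad p_i\ge\tfrac14\|d_i\|\|s_i\|,\qquad\|d_i\|\ge G,\qquad\|y_i\|\le CG .
\]
Hence $\|a_{i+1}\|\le4\nu/\|s_i\|$, and \eqref{loss} gives $\|B_{i+1}\|\le C\nu^{-2}\|B_i\|$. For small $c_6$, Lemma \ref{bdry} therefore confirms the three steps in turn, and \eqref{cor1} holds. The first inequality of \eqref{cor2} follows from \eqref{fifth}.

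Now write $s,y,b,p,T$ for the quantities of iteration $k+2$, and put $\mu=(b+\nu p)/(4\chi^2G)$. Since $y^Ts=-\nu p$ and $y^Te=\chi^2G$, we have
\[
T(s-\mu e)=-\mu e .
\]
Also $b\le p=\chi^2G(1+\alpha\zeta)s^Te$, so $\mu\le s^Te/2$. Thus $u=(s-\mu e)/\|s\|$ satisfies $u^Te\ge1/(2\sqrt{10})$ and $|u^Te'|\le1$. By Lemma \ref{prod} and \eqref{fifth},
\[
u^TB'u\le u^TB_{k+3}u\le5e^TB_{k+2}e\le e^TB_ke .
\]
The vector $e$ is a combination of $u$ and $e'$ with bounded coefficients, and $\|B'\|\le e^TB'e+e'^TB'e'$. This proves the second inequality of \eqref{cor2}.
\end{proof}

\begin{theorem}\label{stair}
Let $G_1$ be as above, let $h_1=\bar\Delta$, and let the positive sequences $G_j,h_j$ satisfy
\begin{equation}\label{seq}
\frac12\le\frac{G_{j+1}}{G_j}\le\frac{h_{j+1}}{h_j}\le1,\qquad\sum_jh_j<\infty,\qquad\frac{G_j}{h_j}\to0 .
\end{equation}
Then there is a coercive $f\in C^2(R^2)$ with
\[
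\|\nabla^2f\|\le C,\qquad f(x_0)-\inf f\le C\sum_jG_jh_j,
\]
on which Algorithm 3.1 has $\|a_k\|,\|g_k\|,\|B_k\|\le C$ for all $k$, and
\begin{equation}\label{slow}
\|g_k\|\ge G_j/3\qquad\text{whenever } k\le c\exp(cj).
\end{equation}
The constants $c,C$ do not depend on the two sequences.
\end{theorem}

\begin{proof}
(1) \emph{The data.} Put
\[
r=\max\{8,\,13\log_5\delta_2\},\qquad\kappa=\min\{(1-\delta_1)/5,\ 1/(16\delta_2^5)\},\qquad\nu_{j+1}=\nu_j^{1+1/r},
\]
where $\nu_1\le\min\{\bar\nu,\kappa,G_1,h_1,2^{-r}\}$ is a sufficiently small positive constant. Then $\nu_{j+1}\le\nu_j/2$, so $\nu_j\le\min\{G_j,h_j\}$ for all $j$.

The iterations after the initial phase are divided into stages. Stage $j$ uses $(e,e')=(e_1,e_2)$ if $j$ is odd and $(e,e')=(e_2,e_1)$ if $j$ is even. It begins at an index $k=k_j$ where
\begin{equation}\label{inv}
a_k=0,\quad d_k=G_je,\quad h_j\le\Delta_k\le\delta_2^2h_j,\quad\|B_k\|\le\nu_j^{2r},\quad e^TB_ke\le\nu_j^{2r+3}.
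\end{equation}
Once $\nu_1$ is fixed, \eqref{init} gives \eqref{inv} for $j=1$ with a suitable constant $m_0$.

Assume \eqref{inv}, and write $G,h,\nu$ for $G_j,h_j,\nu_j$. Apply Lemma \ref{corner} with
\[
\zeta=\nu^r,\qquad\alpha=\frac{\chi^3G}{G_{j+1}-\chi^3G\zeta}\in[1,3],
\]
giving the third step type (C). Then $d_{k+3}=G_{j+1}e'$ and $h\le\Delta_{k+3}\le\delta_2^5h$. Also, $a_{k+3}$ is a negative multiple of $v=(e+\zeta e')/\sqrt{1+\zeta^2}$. For small $\nu_1$,
\begin{equation}\label{slope}
\|B_{k+3}\|\bar\Delta\le C\nu^{r-6}\zeta\le C\nu G\zeta<G\zeta/4\le d_{k+3}^Tv\le G\zeta .
\end{equation}
By Lemma \ref{bdry}, every trial step at $x_{k+3}$ is $\Delta v$. Part (3) below will arrange that all trials with $\Delta>\zeta h$ are rejected. The first trial with $\Delta\le\zeta h$ is given type (A).

The horizon vector is now zero, and we continue with steps of type (A). By \eqref{cor1} and Lemma \ref{bdry}, they are boundary steps along $e'$. The stage ends after the first such step of length at least $h_{j+1}$. By \eqref{fifth}, the first three conditions of \eqref{inv} then hold for $j+1$.

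The number $m$ of steps along $e'$ satisfies $\delta_2^m\zeta h\ge h/2$. Hence
\begin{equation}\label{count}
\delta_2^{-m}\le2\nu^r\le\nu,\qquad5^{-m}\le C\nu^{13}.
\end{equation}
For small $\nu_1$, \eqref{cor2} now gives
\[
e'^TB'e'\le C\nu^{2r+7}\le\nu^{2r+6}\le\nu_{j+1}^{2r+3},\qquad
\|B'\|\le C\nu^{2r+3}\le\nu^{2r+2}=\nu_{j+1}^{2r}.
\]
This proves \eqref{inv} for $j+1$.

The sequences $g_k$ and $B_k$ are bounded by constants. In stage $j$, \eqref{cor1} gives $\|a_i\|\le4\delta_2\nu_j/h_j\le4\delta_2$. All gradients up to index $k_j$ have norm at least $G_j/3$. By \eqref{count},
\[
k_{j+1}\ge\log_{\delta_2}(1/\nu_j)=(1+1/r)^{j-1}\log_{\delta_2}(1/\nu_1).
\]
This yields \eqref{slow}.

(2) \emph{Interpolation at the iterates.} Divide the iterates into blocks, namely maximal groups of consecutive iterates joined by steps of type (A). Stage $j$ has the three blocks
\[
\{x_{k_j+1}\},\qquad\{x_{k_j+2}\},\qquad\{x_{k_j+3},\dots,x_{k_{j+1}}\}.
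\]
The two blocks of the initial phase are counted in stage 1. A block of stage $j$ has diameter at most $Ch_j$, and its data agree with one affine function whose gradient has norm at most $CG_j$. The step to the next block has length between $h_j/2$ and $Ch_j$, and it lowers the prescribed value by at most $CG_jh_j$.

Fix $C^\infty$ functions $\psi:R^2\to[0,1]$ and $\vartheta:R\to[0,1]$ such that
\[
\psi(x)=1\ \ (\|x\|\le\tfrac12),\quad\psi(x)=0\ \ (\|x\|\ge1),\qquad
\vartheta(t)=0\ \ (t\le\tfrac13),\quad\vartheta(t)=1\ \ (t\ge\tfrac23).
\]
If the $i$th block belongs to stage $j$, choose an iterate $x_k$ in it and put
\[
\ell_i(x)=f_k+g_k^T(x-x_k)\,\psi\Bigl(\frac{x-x_k}{C_4h_j}\Bigr).
\]
For a large constant $C_4$, the function $\ell_i$ matches all the data of the block.

Let $\xi(x)=(e_1+e_2)^Tx$. Every step has nonnegative components, so it increases $\xi$ by at least its length. Let $\xi_i^-$ and $\xi_i^+$ be the least and greatest values of $\xi$ on the $i$th block. Define $F=\ell_1$ where $\xi\le\xi_1^-$, and
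\[
F=\ell_i+\vartheta\Bigl(\frac{\xi-\xi_i^+}{\xi_{i+1}^--\xi_i^+}\Bigr)(\ell_{i+1}-\ell_i)\qquad\text{where }\xi_i^-\le\xi\le\xi_{i+1}^- .
\]
The pieces join smoothly, and $F$ matches all prescribed values and gradients. On the whole plane, the derivatives of $\ell_i-f_k$ and of $\ell_{i+1}-\ell_i$ of order $l=0,1,2$ are bounded by $CG_jh_j^{1-l}$. Also $\xi_{i+1}^--\xi_i^+\ge h_j/2$. Hence, on the $i$th strip,
\begin{equation}\label{Fb}
|F-f_k|\le CG_jh_j,\qquad\|\nabla F\|\le CG_j,\qquad\|\nabla^2F\|\le CG_j/h_j .
\end{equation}
By \eqref{seq}, the iterates converge and $f_k$ has a finite limit $f_\infty$. Put $F=f_\infty$ where $\xi\ge\lim_i\xi_i^-$. The bounds in \eqref{Fb} tend to zero, so $F\in C^2(R^2)$. Moreover, $\|\nabla^2F\|\le C$ and $f_0-\inf F\le C\sum_jG_jh_j$.

(3) \emph{The rejected trials.} In stage $j$, put $x^*=x_{k_j+3}$, and let $\Delta\in(\zeta h,\delta_2^5h]$ be a trial radius that is to be rejected. The function $\xi$ increases along $v$, and $G_j/h_j$ does not increase with $j$. So \eqref{slope} and \eqref{Fb} give
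\[
F(x^*+\Delta v)\ge F(x^*)-G\zeta\Delta-C\frac Gh\Delta^2\ge F(x^*)-C_5\frac Gh\Delta^2 .
\]
For each such trial, add to $F$ the nonnegative function
\begin{equation}\label{bump}
C_5\frac Gh\Delta^2\,\psi\Bigl(\frac{x-x^*-\Delta v}{\kappa\Delta}\Bigr),
\end{equation}
which is supported in the closed ball of radius $\kappa\Delta$ about the trial point.

We claim that these balls are disjoint and contain no iterate. Use coordinates along $e,e'$ with origin $x^*$, and note that $v^Te\ge\frac12$. On the ball belonging to $\Delta$, the $e$-coordinate lies between $(v^Te-\kappa)\Delta$ and $(v^Te+\kappa)\Delta$. Since $v^Te-\kappa>\delta_1(v^Te+\kappa)$, the balls of stage $j$ are disjoint. They also miss the iterates up to $x_{k_{j+1}}$, whose $e$-coordinates are at most $\delta_1\Delta v^Te$.

On the balls of stage $j$, the $e'$-coordinate is at most $(\zeta+\kappa)\delta_2^5h\le h/8$. All later iterates, and the centres of all later balls, have $e'$-coordinate at least $h/2$. The later balls have radius at most $h/16$. This proves the claim.

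Each stage contributes finitely many functions \eqref{bump}, with $C^2$ norms at most $CG_j/h_j\to0$. As their supports are disjoint, their sum converges in the $C^2$ norm. It leaves the data at the iterates unchanged, and it makes $\ared\le0$ at every trial that is to be rejected.

Finally, add
\begin{equation}\label{coer}
\|x-x_0\|^2\,\vartheta(\|x-x_0\|/\varrho),
\end{equation}
with $\varrho$ so large that this term vanishes near all iterates. It is nonnegative and coercive, and its Hessian is bounded independently of $\varrho$. Let $f$ be the resulting function. By induction on $k$, Algorithm 3.1 applied to $f$ produces exactly the prescribed sequence.
\end{proof}

Two choices of the sequences give the lower bounds.

\begin{theorem}\label{lower}
Let $n=2$ and $a_0=0$, and fix the other data of Step 0 except $\varepsilon$.

(1) There are constants $M$ and $c>0$ such that, for every sufficiently small $\varepsilon$, some coercive $f\in C^2(R^2)$ satisfies Assumption 3.1 with this $M$ and has
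\[
N\ge\exp(c\varepsilon^{-2}).
\]

(2) For every $\tau>1$ there are $c_\tau>0$ and a coercive $f\in C^2(R^2)$ satisfying Assumption 3.1 such that
\[
\|g_k\|\ge c_\tau(\log k)^{-\tau}\qquad\text{for all }k\ge2 .
\]
\end{theorem}

\begin{proof}
(1) Let $3\varepsilon\le G_1$ and $J=\lceil\varepsilon^{-2}\rceil$. For $j\le J$ take
\[
G_j=\max\{2^{1-j}G_1,\,3\varepsilon\},\qquad h_j=h_1G_j/G_1 .
\]
For $j\ge J$ take $G_{j+1}=G_j/2$ and $h_{j+1}=3h_j/4$. Then \eqref{seq} holds and $\sum_jG_jh_j\le C(1+J\varepsilon^2)\le C$. So Theorem \ref{stair} gives Assumption 3.1 with $M$ independent of $\varepsilon$, and \eqref{slow} gives $N>c\exp(cJ)$.

(2) Put $t_j=(j_0+1)/(j_0+j)$, $G_j=G_1t_j^{\tau}$ and $h_j=h_1t_j^{(1+\tau)/2}$. For large $j_0$ these satisfy \eqref{seq}. Apply \eqref{slow} with $j=\lceil C\log k\rceil$.
\end{proof}

Theorem \ref{upper} implies that $\liminf\|g_k\|=0$. Our last example shows that the lower limit cannot be replaced by a limit.

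\begin{theorem}\label{nolim}
Let $n=2$ and $a_0=0$, with the other data of Step 0 arbitrary. There is a coercive $f\in C^\infty(R^2)$ on which Algorithm 3.1, without its stopping test, generates bounded sequences $a_k$, $g_k$, $B_k$ with $\limsup_{k\to\infty}\|g_k\|=1$.
\end{theorem}

\begin{proof}
Put $h=\bar\Delta$, $\nu=\bar\nu$ and $\chi=1+\nu$. No trial will be rejected, so all steps after the initial phase have length $h$.

(1) \emph{Passing a point with a large gradient.} Suppose that $a_k=0$, $d_k=Ge_1$ with $0<G\le G_1$, and $\|B_k\|/G^3$ is sufficiently small. Take the step $s=he_1$, of type (C), with
\[
d_{k+1}=\chi Ge_1+e_2 .
\]
Then $a_{k+1}=-\nu e_1/h$, and $\|B_{k+1}\|\le CG^{-2}\|B_k\|$ by \eqref{loss}. By Lemma \ref{bdry}, the next step is again $s$. Give it type (B), with $d_{k+2}=G'e_1$ determined by
\[
q_{k+1}=p_{k+1}+\nu p_k/5+4b_k/25 .
\]
Since $b_k\le p_k$, we have $G\le G'\le1.2G$. Since $b_{k+1}=b_k/5$, this choice gives $\theta_{k+1}/(1-\theta_{k+1})=\theta_k$. Therefore
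\[
z_{k+1}=(1-\theta_{k+1})\bigl(\theta_k(y_k+y_{k+1})+(1-\theta_k)B_ks\bigr).
\]
Here $e_2^T(y_k+y_{k+1})=0$, while $e_1^Tz_{k+1}=e_1^TB_ks/25$ by \eqref{sec}. Thus $\|z_{k+1}\|^2\le\|B_ks\|^2\le\|B_k\|b_k$. As the two steps are equal,
\[
B_{k+2}=B_k-B_kss^TB_k/b_k+25z_{k+1}z_{k+1}^T/b_k .
\]
Hence $\|B_{k+2}\|\le26\|B_k\|$, however small $G$ is.

(2) \emph{The data.} After the initial phase, the path consists of sides $j=1,2,\dots$. Side $j$ uses the frame $(e,e')$ obtained by turning $(e_1,e_2)$ counterclockwise through $j-1$ right angles. It starts with $a=0$ and $d=G_je$, which defines $G_j$ in this proof, and has three parts:
\begin{itemize}
\item two steps along $e$, which are those of part (1) if $e=e_1$ and are of type (A) otherwise;
\item the three steps of Lemma \ref{corner}, with $\zeta=0$, some $\alpha_j\in[\frac32,3]$, and the last step of type (B);
\item $m$ steps of type (A) along $e'$.
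\end{itemize}
Then $\frac13\le G_{j+1}/G_j\le0.9$. Let $W_j$ be the value of $\|B\|+5^{m/2}e^TBe$ at the start of side $j$. If $W_j/G_j^3$ is sufficiently small, then part (1) and Lemmas \ref{bdry} and \ref{corner} confirm all steps of the side, and \eqref{cor2} gives
\[
W_{j+1}\le C5^{-m/2}W_j,
\]
with $C$ independent of $m$. Fix $m$ so that $C5^{-m/2}\le1/27$. Then $W_j/G_j^3$ does not increase. By \eqref{init}, it is sufficiently small for all $j$ once $m_0$ is large. The sequences $a_k$, $g_k$ and $B_k$ are bounded, and $f_k$ converges to a limit $f_\infty$ at a geometric rate.

(3) \emph{Separation of the iterates.} Call sides $4l+1,\dots,4l+4$ the $l$th loop, for $l\ge0$. If its four values $\alpha_j$ equal $2$, the loop is a closed convex octagon. Keep the last two values equal to $2$. The total displacement over the loop is then a smooth function of the first two, and its partial derivatives at $(2,2)$ are nonzero and orthogonal. By the inverse function theorem, these two values can be chosen as smooth functions of a small parameter $t$ so that the displacement is $-t^2(1+t)^{-1}e_1$. They differ from $2$ by $O(t^2)$.

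In loop $l$ use $t=t_l=1/(l+l_0)$, where $l_0$ is large. The displacement is $(t_{l+1}-t_l)e_1$, so loop $l$ starts at $\bar x+t_le_1$, where $\bar x=x_{k_1}-t_0e_1$. Its iterates are
\[
\bar x+X_i(t_l),\qquad0\le i<4m+20,
\]
where the curves $X_i$ are smooth, $X_i'(0)=e_1$, and the $X_i(0)$ are distinct points of the octagon. The large gradients occur at the points with $i=1$, and $X_1(t)=(h+t)e_1$.

Each iterate before $x_{k_1}$ lies either below the horizontal line through $\bar x$, or at $\bar x+(t_0-ih)e_1$ with an integer $i\ge1$. The loops lie on or above that line. Their iterates on the line to the left of $\bar x$ have the form $\bar x+(t_l-ih)e_1$ with $l\ge1$. Since $t_0<h$ for large $l_0$, no iterate before $x_{k_1}$ is a later iterate or a limit of later iterates. It follows that, for large $l_0$ and some $\kappa_0>0$, the closed balls of radius $\varrho_k=\kappa_0(k+1)^{-2}$ about the points $x_k$ are disjoint.

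(4) \emph{Interpolation.} Let $\hat x=\bar x+he_1$, let $\kappa_1$ be half the least distance between the points $X_i(0)$, and put
\[
F(x)=f_\infty-e_2^T(x-\hat x)\,\psi\bigl((x-\hat x)/\kappa_1\bigr).
\]
For large $l_0$, we have $F=f_\infty$ at all iterates of the loops. Also $\nabla F=-e_2$ at those with $i=1$, and $\nabla F=0$ at the others. Hence $f_k-F(x_k)$ and $g_k-\nabla F(x_k)$ tend to zero at a geometric rate. Since $1/\varrho_k$ grows only polynomially, the series
\[
F(x)+\sum_k\Bigl[f_k-F(x_k)+\bigl(g_k-\nabla F(x_k)\bigr)^T(x-x_k)\Bigr]\psi\Bigl(\frac{x-x_k}{\varrho_k}\Bigr)
\]
converges uniformly with all its derivatives. Its sum matches the prescribed data. Adding \eqref{coer} gives a coercive $C^\infty$ function on which the algorithm follows the prescribed path. The gradient tends to $-e_2$ along the iterates with $i=1$ and to zero along the others.
\end{proof}

\section{Conclusions}

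Under Assumption 3.1, with $M$ sufficiently large, the worst-case number of iterations of ADCTR is $\exp(\Theta(\varepsilon^{-2}))$, and this order is attained in two variables. Finite termination therefore holds, but it cannot be strengthened to a polynomial bound or to convergence of the whole gradient sequence. The examples are nonconvex and use exact arithmetic, so they do not conflict with the numerical experience reported in \cite{ZND}.

The analysis also shows how the exponential behaviour can be excluded. By Theorem \ref{upper}, a lower bound $\lambda$ on the eigenvalues of $B_k$ gives $O(\varepsilon^{-2}\log(2/\lambda))$ iterations. Alternatively, Step 1 of Algorithm 2.1 can be applied whenever $|a^Tg|\le\epsilon\|a\|\|g\|$ for a fixed $\epsilon\in(0,1)$. A parameter with this name is listed in Step 0 of \cite{ZND}, although no printed step uses it. With this change $\gamma_k\ge\epsilon\|g_k\|$. Then \eqref{acc} keeps $R_k$ above a multiple of $\varepsilon$, and Theorem \ref{step}(1) gives $O(\varepsilon^{-2})$ iterations, with a constant depending on $\epsilon$.

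For a single $C^2$ function with bounded level sets and bounded models, Theorem \ref{upper} gives $\min_{i\le k}\|g_i\|=O((\log k)^{-1/2})$, while Theorem \ref{lower}(2) excludes every exponent greater than $1$. We have not determined the best exponent in that setting.

\end{document}
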